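\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ts}{^T}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pt}{\widetilde{p}}
\DeclareMathOperator{\Span}{span}

\title{Sharp Limits on Recycling a Lower Bound for the Linear Least-Squares Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract}: A recent lower bound on the least-squares backward error is computed from one test vector, which can be recycled across the steps of an iterative method. This paper determines how many test vectors are needed, in the worst case, to stay within a fixed factor $C\geq 6$ of the backward error for as long as it exceeds $\eps\|A\|_2$. For a single right-hand side, a zero initial guess and exact arithmetic, the answer is $\Theta(\log(1/\eps))$ for LSMR but $\Theta(\eps^{-2/3})$ for LSQR. Neither order can be improved by choosing the vectors with knowledge of the whole run, or by combining them linearly. For LSMR, a simple rule attains the optimal order using any sketch of fixed distortion $\eta<1$.
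\end{quote}

\section{Introduction}
Let $x$ be an approximate solution to $\min_x\|Ax-b\|$, where $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, and unmarked norms are 2-norms. For a weight $\theta\in(0,\infty]$, the {\em backward error} of $x$ is the least value of $\|[E,\theta f]\|_F$ for which $x$ solves the problem with data $(A+E,b+f)$. It is known \cite{WKS}, \cite[(2)]{Hallman} to equal
\[
\mu(A,r_\theta)\equiv\min_Y\left(\|YY^\dagger A\|_F^2+\|(I-YY^\dagger)r_\theta\|^2\right)^{\frac12},
\qquad r_\theta\equiv\frac{b-Ax}{(\theta^{-2}+\|x\|^2)^{1/2}}.
\]
Hallman \cite[Thms.~1 and 3]{Hallman} recently proved that
\begin{equation}\label{eq:variational}
\mu(A,r_\theta)=\max_{\|p\|=1}\mu(Ap,r_\theta),\qquad
\mu(a,r)=\frac{2|a\ts r|}{\|a+r\|+\|a-r\|}.
\end{equation}
Every {\em test vector} $p$ thus yields a lower bound, and he showed how to find a good one from a sketch of $A$. With $Ap$ stored, the bound can be evaluated for a new residual in $\mathcal{O}(m)$ operations. He therefore proposed {\em recycling} the test vector over the steps of an iterative solver, and found in experiments with LSMR that the recycled bound held up reasonably well \cite[\S5.1.2, \S6]{Hallman}. His accuracy guarantee, however, covers only the step at which $p$ is computed. This paper asks how far recycling can be taken.

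We consider LSQR \cite{PS} and LSMR \cite{FS11}, run from $x_0=0$ in exact arithmetic. Let $r_{\theta,k}$ be the value of $r_\theta$ at the iterate $x_k$, and for $p\neq0$ write
\[
\mu_k\equiv\mu(A,r_{\theta,k}),\qquad \mu_k(p)\equiv\mu(Ap/\|p\|,r_{\theta,k}).
\]
The step $k=0$ is omitted when $\theta=\infty$. Say that a set of test vectors {\em $(\eps,C)$-tracks} a run if, for every $k$ with $\mu_k\geq\eps\|A\|$, some $p$ in their span satisfies $\mu_k(p)\geq\mu_k/C$. Let $T_{\rm LSMR}(\eps,C)$ be the least number such that every run of LSMR, for any $m$, $n$, $A$ and $b$, is tracked by that many vectors. Define $T_{\rm LSQR}(\eps,C)$ in the same way.

Our main result finds the order of both numbers and shows that they are exponentially far apart.

\begin{theorem}\label{thm:main}
Let $\theta\in(0,\infty]$, $0<\eps\leq10^{-2}$ and $C\geq6$. Then
\begin{align}
\frac{\log_2(1/\eps)}{30\,C^2}&\leq T_{\rm LSMR}(\eps,C)\leq 5+6\log_2(1/\eps),\label{eq:mainMR}\\
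\frac{\eps^{-2/3}}{10\,C^2}&\leq T_{\rm LSQR}(\eps,C)\leq 60\,\eps^{-2/3}.\label{eq:mainQR}
\end{align}
The left-hand inequalities hold for every $C\geq1$.
\end{theorem}

The left-hand inequalities place no restriction on how the vectors are found. For instance, there are runs of LSQR on which any $\mathcal{O}(\log(1/\eps))$ test vectors underestimate the backward error, at some step, by a factor of order $\eps^{-1/3}/\sqrt{\log(1/\eps)}$. The right-hand inequalities do not depend on the size or conditioning of $A$, and both are of smaller order than the number of steps that may have to be tracked (Remark~\ref{rem:steps}).

For LSMR the result is constructive. Theorem~\ref{thm:rule} gives a rule that, with Hallman's sketched vectors, keeps at least half of his guaranteed accuracy at every step and recomputes the vector $\mathcal{O}(\log(1/\eps))$ times for fixed distortion. Theorem~\ref{thm:threshold} treats the fixed-threshold rule proposed in \cite{Hallman}. For distortion below $1/5$, and once the residual has settled, it bounds the number of premature recomputations by a sum of two terms, and shows that both are needed.

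We are not aware of an earlier guarantee or impossibility result for recycled test vectors. The estimates in \cite{JT,HG,PT} are instead built from quantities generated by the solver. The results of \cite{DNR,DEM} concern the cost of reducing an error, rather than the cost of monitoring it. Fong and Saunders \cite{FS11} observed that the upper bound $\|A\ts r_k\|/\|r_k\|$ behaves more smoothly for LSMR than for LSQR, and Theorem~\ref{thm:main} is a quantitative contrast of a similar kind for lower bounds.

Section~\ref{sec:background} collects notation and known facts. Section~\ref{sec:geometry} bounds the rate at which a test vector loses accuracy. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, apart from one inequality that is left to the appendix. Section~\ref{sec:stopping} applies the results to stopping criteria, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
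Throughout, $M\equiv A\ts A$, $r_k\equiv b-Ax_k$ and $g_k\equiv A\ts r_k$. We assume $g_0\neq0$. Unless stated otherwise, indices are smaller than the first $k_*$ for which $g_{k_*}=0$. Define
\begin{gather*}
N_k\equiv(\theta^{-2}+\|x_k\|^2)^{1/2},\qquad \rho_k\equiv\|r_{\theta,k}\|=\|r_k\|/N_k,\\
B_k\equiv I+\rho_k^{-2}M,\qquad \beta_k\equiv\|B_k\|^{1/2}=(1+\|A\|^2/\rho_k^2)^{1/2}.
\end{gather*}
The denominator in \eqref{eq:variational} is at least $2\max(\|a\|,\|r\|)$, so
\begin{equation}\label{eq:simple}
\mu_k\leq\rho_k\qquad\text{and}\qquad\mu_k(p)\leq\frac{|p\ts g_k|}{\|p\|\,\|r_k\|}.
\end{equation}

\begin{remark}\label{rem:scaling}
Multiplying $A$ and $b$ by $c>0$ multiplies $\mu_k$ and $\mu_k(p)$ by $c$, so we may assume $\|A\|=1$ when convenient. Replacing $(b,\theta)$ with $(cb,\theta/c)$ leaves every $r_{\theta,k}$ unchanged. An example for one finite $\theta$ therefore gives an example for every finite $\theta$.
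\end{remark}

\subsection{The Karlson-Wald\'en estimate}
In this notation, the estimate of Karlson and Wald\'en \cite{KW} is
\begin{equation}\label{eq:kw}
\nu_k\equiv\max_{p\neq0}\nu_k(p)=\frac{(g_k\ts B_k^{-1}g_k)^{1/2}}{\|r_k\|},
\qquad\text{where}\quad
\nu_k(p)\equiv\frac{|p\ts g_k|}{\|r_k\|\,(p\ts B_kp)^{1/2}}.
\end{equation}
In particular, $\nu_k\geq\|g_k\|/(\beta_k\|r_k\|)$. Its accuracy was established in \cite{GJT}:
\begin{equation}\label{eq:accuracy}
\nu_k(p)\leq\mu_k(p)\leq\sqrt2\,\nu_k(p),\qquad \nu_k\leq\mu_k\leq\sqrt2\,\nu_k.
\end{equation}
These bounds also follow from \eqref{eq:variational}, whose denominator lies between $\sqrt2$ and $2$ times $(\|a\|^2+\|r\|^2)^{1/2}$.

\subsection{The sketched test vector}
A sketch $S$ has {\em distortion} $\eta\in[0,1)$ if $(1-\eta)\|Ay\|\leq\|SAy\|\leq(1+\eta)\|Ay\|$ for all $y$. Sketches were used to estimate $\nu_k$ in \cite{EMN}. Hallman's test vector at step $j$ is, up to scaling,
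\[
\pt_j\equiv\left((SA)\ts(SA)+\rho_j^2I\right)^{-1}g_j.
\]
The next lemma is stated in \cite[Thm.~5]{Hallman} for $\mu_j(\pt_j)$. The proof given there, which uses the Kantorovich inequality, establishes the following form.

\begin{lemma}\label{lem:fresh}
If $S$ has distortion $\eta$, then
\[
\nu_j(\pt_j)\geq\frac{1-\eta^2}{1+\eta^2}\,\nu_j=\cos(\alpha_\eta)\,\nu_j,\qquad\text{where}\quad\alpha_\eta\equiv2\arctan\eta.
\]
\end{lemma}

\subsection{Tools from Krylov subspace methods}
Both solvers take $x_k$ from $\K_k\equiv\Span(g_0,Mg_0,\ldots,M^{k-1}g_0)$. LSQR is characterized by $g_k\perp\K_k$, and LSMR by $g_k\perp M\K_k$. They are respectively CG and MINRES for $Mx=g_0$ on the range of $M$, where $M$ is positive definite. For each of these methods the energy norm of the error decreases, and any two steps have a nonnegative inner product; see \cite[\S\S5--6]{HS} and \cite[\S2]{FS12}. This gives the following lemma.

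\begin{lemma}\label{lem:monotone}
For both solvers and $0\leq j\leq k\leq k_*$,
\[
\|r_k\|\leq\|r_j\|\qquad\text{and}\qquad\|x_j\|^2+\|x_k-x_j\|^2\leq\|x_k\|^2.
\]
\end{lemma}

Thus $N_k$ is nondecreasing and $\rho_k$ is nonincreasing. Comparing eigenvalues, we obtain
\begin{equation}\label{eq:drift}
B_j\preceq B_k\preceq(\beta_k/\beta_j)^2B_j\qquad(j\leq k).
\end{equation}
We will also use the bound
\begin{equation}\label{eq:residual}
\|b\|\leq\|r_k\|+\|A\|\|x_k\|\leq\|r_k\|\,(1+\|A\|/\rho_k).
\end{equation}

Finally, $g_k=\phi_k(M)g_0$ for a polynomial $\phi_k$ with $\phi_k(0)=1$. For either solver, the $\phi_k$ are the orthogonal polynomials of a measure on the positive eigenvalues of $M$. Their zeros are therefore positive and interlace \cite[\S3.3]{Szego}. Since $\phi_k(-t)$ is the product of $1+t/\lambda$ over the $k$ zeros $\lambda$,
\begin{equation}\label{eq:interlace}
1\leq\phi_j(-t)\leq\phi_k(-t)\qquad(j\leq k,\ t>0).
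\end{equation}

\section{The geometry of the residuals}\label{sec:geometry}
By \eqref{eq:kw}, the life of a test vector depends on how quickly $g_k$ turns in the inner products
\[
(u,v)_t\equiv u\ts(M+tI)^{-1}v,\qquad|u|_t\equiv(u,u)_t^{1/2}.
\]
The relevant shift $t=\rho_k^2$ changes during the run, so we need to control all shifts at once.

\begin{lemma}\label{lem:identity}
Let $j\leq k$, $t>0$ and $\gamma\equiv\phi_j(-t)/\phi_k(-t)\in(0,1]$. For LSQR,
\begin{equation}\label{eq:idQR}
(g_j,g_k)_t=\gamma|g_k|_t^2.
\end{equation}
For LSMR, $g_j\ts g_k=\|g_k\|^2$ and $(g_j,g_k)_t=\gamma|g_k|_t^2+(1-\gamma)\|g_k\|^2/t$, so that
\begin{equation}\label{eq:idMR}
|g_k|_t^2\leq(g_j,g_k)_t\leq\|g_k\|^2/t.
\end{equation}
\end{lemma}
\begin{proof}
The range of $\gamma$ comes from \eqref{eq:interlace}. The polynomial $\phi_j-\gamma\phi_k$ vanishes at $-t$, so it equals $(\lambda+t)\zeta(\lambda)$ with $\deg\zeta<k$ and $\zeta(0)=(1-\gamma)/t$. Hence
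\[
(g_j,g_k)_t-\gamma|g_k|_t^2=g_k\ts\zeta(M)g_0.
\]
For LSQR the right-hand side is zero. For LSMR, let $u$ be any polynomial of degree at most $k$. Then $u(M)g_0-u(0)g_k\in M\K_k$, so $g_k\ts u(M)g_0=u(0)\|g_k\|^2$. The choices $u=\phi_j$ and $u=\zeta$ give the two identities, and \eqref{eq:idMR} follows since $|g_k|_t^2\leq\|g_k\|^2/t$.
\end{proof}

\begin{remark}
Equation \eqref{eq:idQR} is the classical product form of the inverse of a tridiagonal matrix \cite{Meurant}. The closest antecedent of the LSMR identity that we know is in the work of Hallman and Gu \cite{HG}, whose solver targets the backward error and has iterates that are convex combinations of those of LSQR and LSMR.
\end{remark}

The first inequality in \eqref{eq:idMR} says that for LSMR, $g_k$ cannot turn without shrinking. It lets us extend Lemma~\ref{lem:fresh} to later steps: the angle lost to the sketch and the angle lost to the progress of the solver add.

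\begin{theorem}\label{thm:angle}
For LSMR, the quantity $w_k\equiv\|r_k\|\nu_k$ is nonincreasing. Let $j\leq k$ and $p\neq0$, and define $\alpha,\psi\in[0,\pi/2]$ by $\cos\alpha=\nu_j(p)/\nu_j$ and $\cos\psi=w_k/w_j$. Then
\begin{equation}\label{eq:angle}
\nu_k(p)\geq\frac{\beta_j}{\beta_k}\cos(\alpha+\psi)\,\nu_k.
\end{equation}
If $p=\pt_j$ and $S$ has distortion $\eta$, then $\alpha$ may be replaced by $\alpha_\eta$.
\end{theorem}
\begin{proof}
Measure lengths and angles in the inner product $u\ts B_j^{-1}v$, which is a multiple of $(u,v)_t$ with $t=\rho_j^2$. The length of $g_j$ is $w_j$, and by \eqref{eq:drift} the length $h$ of $g_k$ is at least $w_k$. By \eqref{eq:idMR}, the inner product of $g_j$ and $g_k$ is at least $h^2$. The Cauchy-Schwarz inequality gives $w_k\leq h\leq w_j$. Moreover, the angle between $g_j$ and $g_k$ has cosine at least $h/w_j$, so it is at most $\psi$.

We may assume $\alpha+\psi<\pi/2$, as \eqref{eq:angle} is otherwise trivial, and choose the sign of $p$ so that $p\ts g_j>0$. By \eqref{eq:kw}, the vector $B_jp$ makes the angle $\alpha$ with $g_j$. Its angle with $g_k$ is then at most $\alpha+\psi$. Using \eqref{eq:drift} again,
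\[
p\ts g_k\geq(p\ts B_jp)^{1/2}\,h\cos(\alpha+\psi)\geq\frac{\beta_j}{\beta_k}(p\ts B_kp)^{1/2}\,w_k\cos(\alpha+\psi),
\]
which is \eqref{eq:angle}. The last claim follows from Lemma~\ref{lem:fresh}.
\end{proof}

The factor $\cos(\alpha_\eta+\psi)$ cannot be increased.

\begin{example}
Let $0<\psi_0<\pi/2-\alpha_\eta$, $j=0$, $k=1$, and
\[
A=\begin{bmatrix}1&0\\0&\sigma\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}u\\L\end{bmatrix},\qquad u=\begin{bmatrix}\sin\psi_0\\\cos\psi_0\end{bmatrix},\qquad S=[S_0,0].
\]
The matrix $\operatorname{diag}(1-\eta,1+\eta)^{-2}$ turns $[1-\eta,1+\eta]\ts$ through the angle $\alpha_\eta$. We can therefore choose $S_0\in\mathbb{R}^{2\times2}$, with singular values $1\pm\eta$, so that $v\equiv(S_0\ts S_0)^{-1}u$ makes the angle $\alpha_\eta+\psi_0$ with $e_2$.

Let $\theta\to0$, then $\sigma\to0$, then $L\to\infty$. In the first limit $A\pt_0\to[v\ts,0]\ts$ and $\nu_k/\theta\to\|AA^\dagger r_k\|$, while $\nu_k(p)/\nu_k$ tends to the absolute cosine of the angle between $Ap$ and $AA^\dagger r_k$. In the second limit $r_1\to[0,\cos\psi_0,L]\ts$. Altogether $\beta_0/\beta_1\to1$, $\psi\to\psi_0$ and $\nu_1(\pt_0)/\nu_1\to\cos(\alpha_\eta+\psi_0)$.
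\end{example}

\section{Main results}\label{sec:main}
Because $w_k$ never increases, a recycled bound can detect its own loss of accuracy. The {\em halving rule} computes a sketched vector at the first step. It keeps the current vector $\pt_j$ for as long as
\begin{equation}\label{eq:rule}
\|r_k\|\,\nu_k(\pt_j)\geq\tfrac12\|r_j\|\,\nu_j(\pt_j),
\end{equation}
and replaces it with $\pt_k$ at the first $k$ for which \eqref{eq:rule} fails. The only new quantities needed at step $k$ are $\|r_k\|$, $\|x_k\|$ and the inner product $(A\pt_j)\ts r_k$.

\begin{theorem}\label{thm:rule}
Run LSMR with the halving rule and a sketch of distortion $\eta<1$. At every step, the vector $p$ selected by the rule satisfies
\[
\frac12\cdot\frac{1-\eta^2}{1+\eta^2}\,\nu_k\leq\mu_k(p)\leq\mu_k.
\]
If $\mu_K\geq\eps\|A\|$ with $0<\eps\leq1$, then the number of vectors computed up to and including step $K$ is at most
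\[
1+\frac{\log(4/\eps^3)}{\log(1/q)},\qquad\text{where}\quad q\equiv\frac{1+\eta}{\sqrt{2+2\eta^2}}<1.
\]
\end{theorem}
\begin{proof}
The selected vector $p=\pt_j$ satisfies \eqref{eq:rule}, possibly with $j=k$. By Lemma~\ref{lem:fresh} and Theorem~\ref{thm:angle},
\[
\|r_k\|\nu_k(p)\geq\tfrac12w_j\cos\alpha_\eta\geq\tfrac12w_k\cos\alpha_\eta.
\]
Together with \eqref{eq:variational} and \eqref{eq:accuracy}, this proves the first claim.

For the second, consider the nonincreasing sequence $\Psi_k\equiv w_k/\beta_k$. Suppose that $p=\pt_j$ is replaced at step $k$, and let $\alpha\leq\alpha_\eta$ and $\psi$ be as in Theorem~\ref{thm:angle}. Write $\Psi_k/\Psi_j=\cos\omega$ with $\psi\leq\omega<\pi/2$. By \eqref{eq:angle},
\begin{align*}
\frac12>\frac{\|r_k\|\nu_k(p)}{\|r_j\|\nu_j(p)}
&\geq\cos\omega\,(\cos\psi-\sin\psi\tan\alpha)\\
&\geq\cos\omega\,(\cos\omega-\sin\omega\tan\alpha_\eta)
=\frac12+\frac{\cos(\alpha_\eta+2\omega)}{2\cos\alpha_\eta}.
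\end{align*}
Thus $\omega>\pi/4-\arctan\eta$, which means that $\Psi_k<q\Psi_j$.

It remains to bound the range of $\Psi$. Take $\|A\|=1$. At every step, $\Psi_k\leq\|g_k\|\leq\|b\|$. At step $K$ we have $\rho_K\geq\eps$ by \eqref{eq:simple}, so $\beta_K\leq\sqrt2/\eps$, and $\|r_K\|\geq\eps\|b\|/2$ by \eqref{eq:residual}. Since $\nu_K\geq\eps/\sqrt2$, it follows that $\Psi_K\geq\eps^3\|b\|/4$.
\end{proof}

The limits on recycling come from a dimension count. For a set $\mathcal{J}$ of steps, let $\Gamma$ be the Euclidean Gram matrix of the unit vectors $\hat g_k\equiv g_k/\|g_k\|$, $k\in\mathcal{J}$.

\begin{lemma}\label{lem:count}
Let $\mathcal{V}\subseteq\mathbb{R}^n$ be a subspace. Suppose that for each $k\in\mathcal{J}$ we have $\beta_k\leq\beta$, and $\mu_k(p)\geq\mu_k/C$ for some $p\in\mathcal{V}$. Then
\[
\dim\mathcal{V}\geq\frac{|\mathcal{J}|}{C^2\beta^2\|\Gamma\|}.
\]
\end{lemma}
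\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\mathcal{V}$. By \eqref{eq:simple}--\eqref{eq:accuracy},
\[
\frac{\|\Pi g_k\|}{\|r_k\|}\geq\mu_k(p)\geq\frac{\nu_k}{C}\geq\frac{\|g_k\|}{C\beta\|r_k\|}.
\]
So $\|\Pi\hat g_k\|\geq1/(C\beta)$ for each $k\in\mathcal{J}$. On the other hand, $\sum_k\hat g_k\hat g_k\ts$ has norm $\|\Gamma\|$, and hence $\sum_k\|\Pi\hat g_k\|^2\leq\|\Gamma\|\dim\mathcal{V}$.
\end{proof}

We apply the lemma to two problems built from the tridiagonal matrices that are standard in lower bounds for first-order methods \cite[\S2.1]{Nesterov}. In both, $\|A\|\leq1$, $\K_k=\Span(e_1,\ldots,e_k)$ and $k_*=n$.

\begin{example}[LSMR]\label{ex:MR}
For real $d\geq6$, let $M$ be $1/(d+2)$ times the $n\times n$ tridiagonal matrix with diagonal entries $d$ and off-diagonal entries $1$. Its eigenvalues lie in $[\frac{d-2}{d+2},1]\subseteq[\frac12,1]$. Set
\[
A=\begin{bmatrix}M^{1/2}\\0\end{bmatrix}\in\mathbb{R}^{(n+1)\times n},\qquad b=\begin{bmatrix}M^{-1/2}e_1\\2\end{bmatrix}.
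\]
Then $g_0=e_1$, $g_k\in\K_{k+1}$, and the first $k$ entries of $Mg_k$ vanish. So $g_k$ is a multiple of $y^{(k)}\equiv[y_0,\ldots,y_k,0,\ldots,0]\ts$, where $y_{-1}=0$, $y_0=1$ and $y_{i+1}=-dy_i-y_{i-1}$. The relation $g_0\ts g_k=\|g_k\|^2$ gives $\|g_k\|=1/\|y^{(k)}\|$. The $y_i$ alternate in sign and satisfy $d-1\leq|y_{i+1}/y_i|\leq d$, so
\begin{equation}\label{eq:decay}
\frac1{d+1}\leq\frac{\|g_{k+1}\|}{\|g_k\|}\leq\frac1{d-1}\qquad(0\leq k\leq n-2).
\end{equation}
By Lemma~\ref{lem:identity}, $\hat g_j\ts\hat g_k=\|g_k\|/\|g_j\|$ for $j\leq k$. Summing a geometric series gives $\|\Gamma-I\|\leq2/(d-2)$ for any $\mathcal{J}$.

By Lemma~\ref{lem:monotone}, $4\leq\|r_k\|^2\leq6$ and $\|x_k\|\leq\|M^{-1}e_1\|\leq2$. For $\theta\geq1$ we get $N_k^2\leq5$, and therefore
\begin{equation}\label{eq:exMR}
\beta_k^2\leq9/4,\qquad\|g_k\|/\sqrt{11}\leq\nu_k\leq\|g_k\|/2.
\end{equation}
\end{example}

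\begin{example}[LSQR]\label{ex:QR}
For $n\geq2$, let $D$ be the $n\times n$ upper bidiagonal matrix with $1/2$ on the diagonal and $-1/2$ above it. With $\mathbf{1}$ the vector of ones, set
\[
A=\begin{bmatrix}D\\0\end{bmatrix}\in\mathbb{R}^{(n+1)\times n},\qquad b=\begin{bmatrix}\mathbf{1}\\n^{3/2}\end{bmatrix}.
\]
The LSQR iterate is $x_k=2[k,k-1,\ldots,1,0,\ldots,0]\ts$. Indeed, its residual is $b$ with the first $k$ entries set to zero, so that $g_k=e_{k+1}/2\perp\K_k$. Thus $\Gamma=I$. For $k<n$ we have $\|x_k\|^2\leq4n^3/3$ and $n^3\leq\|r_k\|^2\leq n^3+n$. For $\theta\geq1$ we get $N_k^2+\|r_k\|^2\leq3n^3$, and therefore
\begin{equation}\label{eq:exQR}
\beta_k^2\leq3,\qquad(12n^3)^{-1/2}\leq\nu_k\leq\mu_k\leq(4n^3)^{-1/2}.
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the right-hand inequality in \eqref{eq:mainMR}, apply Theorem~\ref{thm:rule} with $S=I$ and $\eta=0$, taking $K$ to be the last step at which $\mu_K\geq\eps\|A\|$. The rule computes at most $1+2\log_2(4/\eps^3)$ vectors, and it keeps $\mu_k(p)\geq\mu_k/(2\sqrt2)$. The right-hand inequality in \eqref{eq:mainQR} is proved in Appendix~\ref{apx:lsqr}.

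For the left-hand inequalities, Remark~\ref{rem:scaling} lets us assume $\theta\geq1$. We apply Lemma~\ref{lem:count} with $\mathcal{J}=\{1,\ldots,n-1\}$.

For LSMR, put $L=\log_2(1/\eps)>5$ and use Example~\ref{ex:MR} with $d=6$ and $n-1=\lfloor(L-2)/3\rfloor\geq L/8$. By \eqref{eq:decay} and \eqref{eq:exMR}, $\mu_k\geq8^{-k}/4\geq\eps$ on $\mathcal{J}$. Since $\beta^2\|\Gamma\|\leq27/8$, tracking requires at least $L/(27C^2)$ vectors.

For LSQR, use Example~\ref{ex:QR} with $n=\lfloor(12\eps^2)^{-1/3}\rfloor$. By \eqref{eq:exQR}, $\mu_k\geq\eps$ on $\mathcal{J}$. Since $\eps\leq10^{-2}$, we have $n-1\geq\eps^{-2/3}/3$, so tracking requires at least $\eps^{-2/3}/(9C^2)$ vectors.
\end{proof}

\begin{remark}\label{rem:steps}
Neither right-hand inequality can be obtained by counting steps. Take $A=D$, $b=\mathbf{1}$, $\theta=\infty$ and $1\leq k\leq n/2$, and let $p=D^{-1}(e_{k+1}+\cdots+e_n)$. For either solver $p\ts g_k=n-k$, while $\|Ap\|^2,\|r_k\|^2\leq n$ and $\|p\|^2,\|x_k\|^2\leq4n^3$. Hence $\mu_k\geq\nu_k(p)\geq1/(6n)$, and the number of steps to be tracked can be of order $1/\eps$.
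\end{remark}

\section{Application to stopping criteria}\label{sec:stopping}
A stopping test needs less than tracking, since it only has to show that the error is still above a tolerance $\delta>0$. The {\em threshold rule} of \cite[\S5.1.2]{Hallman} accordingly replaces $\pt_j$ with $\pt_k$ at the first $k>j$ for which $\mu_k(\pt_j)<\delta$. Call such a replacement a {\em false alarm} if $\nu_k\geq16\delta$.

Call a stretch of steps $J\leq k\leq K$ {\em settled} if $\beta_K\leq2\beta_J$ and $\|r_K\|\geq\|r_J\|/2$. Both conditions hold if $\rho_K\geq\rho_J/2$. For an inconsistent problem, this is the case once $\|r_J\|$ and $\|x_J\|$ are close to their final values.

\begin{theorem}\label{thm:threshold}
Run LSMR with the threshold rule and a sketch of distortion $\eta<1/5$ on a settled stretch $J\leq k\leq K$, beginning with $\pt_J$. Suppose that $R\equiv\nu_J/\delta\geq32$. Then the number of false alarms is at most
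\[
\log_2\log_2R+\frac{\log R}{\log(1/(5\eta))},
\]
where the second term is zero if $\eta=0$.

Conversely, let $\theta<\infty$ and $R\geq32$. There is such a run with $\eta=0$ and at least $\lfloor\log_2\log_2R\rfloor-4$ false alarms. For each $0<\eta<1/5$, there is one with at least $\lfloor\log(R/32)/\log(4/\eta)\rfloor$ false alarms.
\end{theorem}
\begin{proof}
Suppose that there is a false alarm. Let $J=j_0<\cdots<j_\ell$ be the steps at which a vector is computed, up to the last false alarm. The numbers $v_i\equiv w_{j_i}/(4\delta\|r_J\|)$ are nonincreasing, with $v_0=R/4$ and $v_\ell\geq2$.

Put $j=j_i$, $k=j_{i+1}$ and $\xi=v_{i+1}/v_i$, so that $\xi=\cos\psi$ in Theorem~\ref{thm:angle}. The case $\xi<5\eta$ occurs at most $\log R/\log(1/(5\eta))$ times. Otherwise, since $\cos\alpha_\eta\geq9/10$ and $\sin\alpha_\eta\leq2\eta$,
\[
\cos(\alpha_\eta+\psi)\geq\tfrac9{10}\xi-2\eta\geq\xi/2.
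\]
As $\nu_k\geq4\delta v_{i+1}$ and $\beta_j/\beta_k\geq1/2$, inequality \eqref{eq:angle} gives $\delta>\nu_k(\pt_j)\geq\delta\xi v_{i+1}$. Thus $v_{i+1}^2<v_i$, which can happen at most $\log_2\log_2R$ times.

\medskip\noindent{\em The first term is needed.}
Use Example~\ref{ex:MR} with $d=6$, $\theta=1$, $S=I$, $J=0$, $K=n-1$ and $\delta=\nu_0/R$. The stretch is settled. Take $n$ large enough that $\mu_{n-1}<\delta$, so that every vector computed before step $n-1$ is eventually replaced. For $p=B_j^{-1}g_j$ and $k\geq j$, we have $0\leq p\ts g_k\leq\|g_k\|^2$ by \eqref{eq:idMR} and $p\ts B_kp\geq w_j^2$ by \eqref{eq:drift}. Hence
\[
\mu_k(\pt_j)\leq\frac{\sqrt2\,\|g_k\|^2}{\|r_k\|\,w_j}\leq\sqrt2\,\beta_k^2\,\frac{\nu_k^2}{\nu_j}\leq\frac{4\nu_k^2}{\nu_j}.
\]
Suppose that $\nu_j\geq\delta$ and that $\pt_j$ is replaced at step $k$. Either $k-1=j$ or the vector survived step $k-1$, and in both cases $\nu_{k-1}\geq\sqrt{\delta\nu_j}/2$. Also $\nu_k\geq\nu_{k-1}/12$ by \eqref{eq:decay} and \eqref{eq:exMR}. Therefore
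\[
576\,\nu_k/\delta\geq(576\,\nu_j/\delta)^{1/2}.
\]
By induction, for $i\leq\log_2\log_2R-4$ the $i$th replacement has $576\,\nu_k/\delta\geq R^{2^{-i}}\geq2^{16}$, and so is a false alarm.

\medskip\noindent{\em The second term is needed.}
Use Example~\ref{ex:MR} with $d=2+3/\eta$, $n>1+\log R$, and $J$, $K$, $\delta$ as before. Let $G\equiv\sum_{k=0}^{n-1}\hat g_k\hat g_k\ts$ and $S=G^{1/2}A^\dagger$, so that $(SA)\ts(SA)=G$. The matrix $G$ has the same eigenvalues as $\Gamma$, and so
\[
(1-\eta)^2M\preceq\frac{d-4}{d-2}\,I\preceq G\preceq\frac{d}{d-2}\,I\preceq\frac{d(d+2)}{(d-2)^2}\,M\preceq(1+\eta)^2M.
\]
Thus $S$ has distortion $\eta$. The $\hat g_k$ form a basis, so $g_j\ts G^{-1}g_k=0$ for $j\neq k$.

Now let $\theta\to0$. Then $\pt_j\to G^{-1}g_j$, so $\mu_k(\pt_j)/\theta\to0$ for $j<k$. Meanwhile $\nu_k/\theta$ tends to $(g_k\ts M^{-1}g_k)^{1/2}$, which lies between $\|g_k\|$ and $\sqrt2\|g_k\|$, and $\beta_K/\beta_0\to\|r_0\|/\|r_K\|<2$. For small $\theta$ the stretch is therefore settled and the vector is replaced at every step. By \eqref{eq:decay}, moreover, $\nu_k/\delta\geq\frac12R(\eta/4)^k$. Each step $1\leq k\leq\log(R/32)/\log(4/\eta)$ is then a false alarm.

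By Remark~\ref{rem:scaling}, both examples carry over to every finite $\theta$.
\end{proof}

\begin{remark}
For LSQR, no bound in terms of $R$ and $\eta$ is possible. In Example~\ref{ex:QR} with $\theta\geq1$, the stretch $1\leq k\leq n-1$ is settled. Take $\delta=(12n^3)^{-1/2}/32$, so that $32\delta\leq\nu_k\leq\mu_k\leq56\delta$ throughout. Every replacement is then a false alarm. For $\eta<1/5$, Lemma~\ref{lem:fresh} shows that the selected vector always gives a bound of at least $\delta$. By Lemma~\ref{lem:count} with $C=56$, the number of false alarms grows in proportion to $n$, although $R\leq56$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
How well the lower bound \eqref{eq:variational} can be recycled depends on the solver. For LSMR, a test vector can lose accuracy only when a monotone measure of progress falls, and logarithmically many vectors are enough. For LSQR, the vector $A\ts r_k$ can keep turning while the backward error stands still, and the worst-case count has order $\eps^{-2/3}$.

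These counts concern test vectors that stay fixed once they are computed. They are not lower bounds on the number of extra matrix-vector products for an arbitrary error monitor, which could also draw on the growing basis generated by the solver. We have not optimized the constants or run numerical experiments. Two questions left open are whether a form of Theorem~\ref{thm:rule} survives the loss of orthogonality in floating-point arithmetic, and whether it extends to block methods with several right-hand sides.

\section*{Statement on use of LLMs}
This manuscript, including its proofs, was produced by a language model.

\appendix
\section{Proof of the upper bound for LSQR}\label{apx:lsqr}
We show that every run of LSQR is $(\eps,6)$-tracked by at most $60\eps^{-2/3}$ vectors. The idea is that each turn of $g_k$ uses up part of $\|r_k\|^2$, and that many turns force $\|x_k\|$ to grow.

\paragraph{Phases.} Take $\|A\|=1$. For $i\geq0$, let phase $i$ consist of the steps with
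\[
\mu_k\geq\eps\qquad\text{and}\qquad2^{-i-1}<\min(\rho_k,1)\leq2^{-i}.
\]
Fix a nonempty phase and put $t=4^{-i}$. For each of its steps, \eqref{eq:simple} gives $\eps^2\leq t\leq4\rho_k^2$. Setting $s_k=1$ if $\rho_k\leq1$ and $s_k=1/2$ otherwise, we also have
\begin{equation}\label{eq:phase}
\frac{s_k}{t}(M+tI)\preceq B_k\preceq\frac{4s_k}{t}(M+tI).
\end{equation}
Let $j_0$ be the first step of the phase and $E\equiv\|r_{j_0}\|^2$. Then $\|r_k\|^2\geq E/9$ throughout the phase. For $i=0$ this follows from \eqref{eq:residual}, and for $i\geq1$ from $\|r_k\|/\|r_{j_0}\|\geq\rho_k/\rho_{j_0}>1/2$. By \eqref{eq:kw}, \eqref{eq:accuracy} and \eqref{eq:phase},
\begin{equation}\label{eq:floor}
|g_k|_t^2\geq\frac{\|r_k\|^2\nu_k^2}{2t}\geq\frac{\eps^2E}{36\,t}.
\end{equation}

\paragraph{Choice of vectors.} For $j\leq k$, equation \eqref{eq:idQR} shows that the cosine of the angle between $g_j$ and $g_k$ in the inner product $(\cdot,\cdot)_t$ is
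\[
c(j,k)=\frac{|g_k|_t/\phi_k(-t)}{|g_j|_t/\phi_j(-t)}>0.
\]
In particular, $c(j,l)=c(j,k)\,c(k,l)$ for $j\leq k\leq l$. Given $j_a$, let $j_{a+1}$ be the first later step of the phase with $c(j_a,j_{a+1})<1/2$. This produces steps $j_0<\cdots<j_\ell$, and we use the $\ell+1$ test vectors $p_a\equiv(M+tI)^{-1}g_{j_a}$.

If $k$ is in the phase and $j_a$ is the last selected step with $j_a\leq k$, then $c(j_a,k)\geq1/2$. By \eqref{eq:phase},
\[
\frac{\nu_k(p_a)}{\nu_k}=\frac{c(j_a,k)\,|g_{j_a}|_t\,|g_k|_t}{(p_a\ts B_kp_a)^{1/2}(g_k\ts B_k^{-1}g_k)^{1/2}}\geq\frac{c(j_a,k)}2\geq\frac14.
\]
Hence $\mu_k(p_a)\geq\mu_k/(4\sqrt2)\geq\mu_k/6$, and it remains to bound $\ell$.

\paragraph{The cost of one turn.} For LSQR, $r_j\ts r_k=\|r_k\|^2$ when $j\leq k$. Define
\[
U_a\equiv\|r_{j_a}\|^2-\|r_{j_\ell}\|^2,\qquad\Delta_a\equiv U_a-U_{a+1}=\|r_{j_a}-r_{j_{a+1}}\|^2.
\]
Since $A(M+tI)^{-1}A\ts\preceq I$ and $0<c(j_a,j_{a+1})<1/2$, for $a<\ell$ we obtain from \eqref{eq:floor} that
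\begin{equation}\label{eq:turn}
\Delta_a\geq|g_{j_a}-g_{j_{a+1}}|_t^2\geq\frac34|g_{j_a}|_t^2\geq\Delta\equiv\frac{\eps^2E}{48\,t}.
\end{equation}

\paragraph{The cost of many turns.} Let $z\equiv x_{j_\ell}-x_{j_0}$. Since $g_{j_a}$ is orthogonal to $x_{j_a}-x_{j_0}\in\K_{j_a}$,
\[
\big((M+tI)z,\,g_{j_a}\big)_t=z\ts g_{j_a}=(r_{j_a}-r_{j_\ell})\ts r_{j_a}=U_a.
\]
By Lemma~\ref{lem:monotone}, $\|z\|\leq N_{j_\ell}$, and so
\[
|(M+tI)z|_t^2=\|Az\|^2+t\|z\|^2\leq U_0+4\rho_{j_\ell}^2N_{j_\ell}^2\leq5E.
\]
In the inner product $(\cdot,\cdot)_t$, the Gram matrix of the unit vectors $g_{j_a}/|g_{j_a}|_t$ has positive entries bounded by $2^{-|a-a'|}$. Its norm is thus at most $3$. Combining these facts with \eqref{eq:turn},
\begin{equation}\label{eq:bessel}
\sum_{a<\ell}\frac{U_a^2}{\Delta_a}\leq\frac43\sum_{a<\ell}\frac{U_a^2}{|g_{j_a}|_t^2}\leq\frac43\cdot3\cdot5E=20E.
\end{equation}

Let $h\equiv\lfloor\ell/2\rfloor$, and suppose that $h\geq1$. By \eqref{eq:turn}, $U_h\geq(\ell-h)\Delta\geq h\Delta$. Using $U_a\geq U_{a+1}$ and then the Cauchy-Schwarz inequality,
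\[
\sum_{a<h}\frac{U_a^2}{\Delta_a}\geq\sum_{a<h}\left(\frac1{U_{a+1}}-\frac1{U_a}\right)^{-1}\geq\frac{h^2}{1/U_h-1/U_0}\geq h^3\Delta.
\]
Comparison with \eqref{eq:bessel} gives $h^3\leq960\,t/\eps^2$, which is also true when $h=0$. As $t\geq\eps^2$, the phase uses
\[
\ell+1\leq2h+2\leq22\,(t/\eps^2)^{1/3}
\]
vectors. The total over all phases is at most $22\,\eps^{-2/3}\sum_{i\geq0}4^{-i/3}<60\,\eps^{-2/3}$. \qed

\end{document}
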